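# An Elementary Proof for Confidence Bands Based on Local Polynomial Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claeskens and Van Keilegom (2003) obtained simultaneous confidence bands for regression curves and their derivatives, estimated by local polynomial estimating equations. We give an elementary proof of their main theorem. The setting is theirs: a scalar covariate, an interior interval, smoothness and moment conditions, and an undersmoothing bandwidth with $nh^2\ge c(\log n)^6$. The proof rests on Doob's inequality and Skorokhod's embedding, and it derives the Gumbel limit directly. Under their moment conditions on the resampling law, the same argument validates the smoothed bootstrap band that re-estimates the variance in each resample. Their other bootstrap band needs one rate condition to be strengthened, and an example shows that it can fail otherwise.

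*Key Words:* Confidence band; Gumbel limit; Local estimating equations; Skorokhod embedding; Smoothed bootstrap.

*AMS subject classifications.* Primary 62G15; secondary 60G70, 62G09.

*Short title.* An elementary proof for confidence bands

## 1 Introduction

A simultaneous confidence band is calibrated by the law of the largest standardized estimation error. Bickel and Rosenblatt (1973) found a Gumbel limit for this error in density estimation, and Johnston (1982) and Härdle (1989) did so for kernel regression and M-smoothers. Claeskens and Van Keilegom (2003), henceforth CV, treated local polynomial estimating equations, derivatives of the curves, and a smoothed bootstrap. Their main theorem is Theorem 3.1, whose one-parameter likelihood versions are Theorems 2.2 and 2.3. Throughout, statements and numbering are those of the discussion paper version of CV.

The proof in CV maps the data to the unit square and passes through five approximating processes. It uses the bivariate strong approximation of Tusnády (1977), a limit theorem for weighted empirical processes, the consistency argument of Zhao (1994), and the extreme value theorem of Bickel and Rosenblatt. The bootstrap also requires a bracketing central limit theorem.

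Other routes are now available for parts of this argument. Chernozhukov, Chetverikov and Kato (2014) couple the supremum of a kernel sum to a Gaussian supremum by Stein's method and empirical process inequalities. Cattaneo, Masini and Underwood (2026) obtain bootstrap bands for local polynomials from a higher-order Yurinskii coupling. In additive models, Kim and Choi (2026) pass to weighted sums of normal variables and then to a stationary process. These methods reach settings that we do not consider. For the theorem of CV they would replace the Gaussian approximation step, leaving the nonlinear equations, the smoothed resampling and the Gaussian extreme value theorem to be supplied.

We prove every step, and three observations keep the proof short. First, the bandwidth condition of CV gives $nh^2\ge c(\log n)^6$. In this range one second-moment bound for partial sums controls the remainder terms. Secondly, once the score is evaluated at the true curve, each observation enters only through its covariate and a centered real residual. Ordered by the covariate, the residuals embed in a single Brownian motion, and the same bound controls the random clock. Thirdly, the resulting Gaussian process is independent at distances beyond $2h$. Its Gumbel limit follows from a direct calculation that needs no stationarity and therefore serves for the bootstrap too.

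The outside results used for the asymptotic bands are Doob's inequality, Skorokhod's embedding of a single random variable, and the contraction principle. Bernstein's inequality enters once, for the almost sure bootstrap statement. Morrey's inequality is used only to check that the conditions of CV imply ours.

The individual devices are classical. Integration by parts in kernel sums goes back at least to Nadaraya (1965). The embedding of residuals ordered by a covariate is due to Bhattacharya (1974), and Neumann and Kreiss (1998) use Skorokhod embedding for confidence bands in autoregression. Our Gaussian calculation combines the crossing bound of Rice (1945), the usual blocking argument (Leadbetter, Lindgren and Rootzén, 1983), and a single sum over a grid in the spirit of Albin and Choi (2010) and Dieker and Yakir (2014). The contribution here is to show that these devices suffice for the whole theorem.

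One assertion of CV has to be corrected. The bootstrap statistic that keeps the original variance estimator is shown to work when the resampling variance is accurate to $o(1/\log n)$. CV assume only $o\{(\log n)^{-1/2}\}$, and we show that this is not enough.

Section 2 states the lemmas and theorems. Section 3 recovers the results of CV and gives the counterexample. Conditions and proofs are collected in Section 4.

## 2 Main Results

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ is real with density $f_X$. Write $E_x$ for expectation given $X=x$. The curve $\theta(x)\in\mathbb R^d$ satisfies $E_x\psi(Y;\theta(x))=0$ for a known $\mathbb R^d$-valued function $\psi$. With $\dot\psi$ the Jacobian in the parameter, put
$$I(x)=-E_x\dot\psi(Y;\theta(x)),\qquad \Sigma(x)=E_x(\psi\psi^t)(Y;\theta(x)).$$
Bands are sought over $B=[b_1,b_2]$, which lies in the interior of a compact interval $B_0$.

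Let $K$ be a kernel and $h=h_n$ a bandwidth. Write $U_i=(X_i-x)/h$ and $\mathbf u=(1,u,\dots,u^p)^t$, and define $\mathbf U_i$ from $U_i$ in the same way. Let $\theta_j=\theta^{(j)}/j!$ and $\theta(x,t)=\sum_{j=0}^p\theta_j(x)(t-x)^j$. The estimator $\hat\theta(x,t)=\sum_{j=0}^p\hat\theta_j(x)(t-x)^j$ solves
$$\frac1{nh}\sum_{i=1}^nK(U_i)\,\psi(Y_i;\hat\theta(x,X_i))\otimes\mathbf U_i=0. \tag{2.1}$$
Coordinates are indexed by $(r,j)$, with $1\le r\le d$ and $0\le j\le p$. The variance estimator $\hat V_{rj}(x)$ is the corresponding diagonal entry of $\mathbf B_n^{-1}\mathbf K_n(\mathbf B_n^{-1})^t$, where
$$\mathbf B_n(x)=\frac1{nh}\sum_{i=1}^nK(U_i)\,\dot\psi(Y_i;\hat\theta(x,X_i))\otimes\mathbf U_i\mathbf U_i^t,$$
$$\mathbf K_n(x)=\frac1{nh}\sum_{i=1}^nK^2(U_i)\,(\psi\psi^t)(Y_i;\hat\theta(x,X_i))\otimes\mathbf U_i\mathbf U_i^t.$$
Finally, set
$$\mathbf N_p=\int\mathbf u\mathbf u^tK(u)\,du,\qquad K_{jp}(u)=(\mathbf N_p^{-1}\mathbf u)_jK(u),\qquad C_j=\frac{\int (K_{jp}')^2}{\int K_{jp}^2},$$
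and $L=\lceil\log_2n\rceil$, $\delta=L^{-3/2}$.

Conditions (A1)–(A5) are listed in Section 4. The bandwidth condition (A1) is assumed throughout. It gives $1/(\sqrt n\,h)=O(L^{-3})$, and it places $h$ between two negative powers of $n$.

### 2.1 Uniform Approximation of Kernel Sums

A *weight* is a Lipschitz function $k$ on $\mathbb R$ that vanishes outside $[-1,1]$. A *mark* is a random variable $\xi_i$ attached to $X_i$ such that the pairs $(X_i,\xi_i)$ are i.i.d. Marks are always set to zero when $X_i\notin B_0$. We write $\mu_\xi(t)=f_X(t)E_t\xi$.

In the four lemmas the law of the observations may depend on $n$, so that they apply to resamples as well. Their almost sure assertions concern the original sequence only.

**Lemma 2.1** *Let $D_n(\xi)=\sup_t\big|\sum_{i\le n}\{\xi_i1(X_i\le t)-E\,\xi1(X\le t)\}\big|$. Then*
$$E\max_{m\le n}D_m(\xi)^2\le64\,nE\xi^2, \tag{2.2}$$
*and, simultaneously for all $x$ and all weights $k$,*
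$$\Big|\frac1{nh}\sum_{i=1}^nk(U_i)\xi_i-\int k(u)\mu_\xi(x+hu)\,du\Big|\le\frac{D_n(\xi)}{nh}\int|k'|. \tag{2.3}$$
*If $E\xi^2=O(1)$ and $\xi$ depends on $n$ only through $L$, then $D_n(\xi)/(nh)=O(L^{-2})$ a.s.*

The next lemma moves the parameter to the true curve. For a function $\phi(y;\vartheta)$, write $\phi_i=\phi(Y_i;\theta(X_i))$ and let $\mu_\phi$ refer to this mark. The envelopes $M_0,M_1,M_2$ of $\psi$ and its first two derivatives are defined in (A3).

**Lemma 2.2** *Suppose that $f_X(t)$ and $E_t(M_0^4+M_1^2+M_2)$ are bounded on $B_0$, uniformly in $n$. Let $k$ be a fixed weight.*

*(i) Let $\phi$ be an entry of $\dot\psi$ or $\psi\psi^t$. Uniformly in $x\in B$ and in all $\vartheta_i$ with $|\vartheta_i-\theta(X_i)|\le\delta$,*
$$\frac1{nh}\sum_{i=1}^nk(U_i)\phi(Y_i;\vartheta_i)=\int k(u)\mu_\phi(x+hu)\,du+O_P(\delta).$$
*For the original sequence the error is $O(\delta)$ a.s.*

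*(ii) Let $\Delta_x:[-1,1]\to\mathbb R^d$ be nonrandom $C^1$ functions with $|\Delta_x|+|\Delta_x'|\le\eta$, where $\eta=\eta_n\to0$. Put*
$$R(x)=\frac1{nh}\sum_{i=1}^nk(U_i)\{\psi(Y_i;\theta(X_i)+\Delta_x(U_i))-\psi_i\}.$$
*Then, uniformly in $x\in B$,*
$$ER(x)=\int k(u)\mu_{\dot\psi}(x+hu)\Delta_x(u)\,du+O(\eta^2),\qquad R(x)-ER(x)=O_P\Big(\eta^2+\frac{\eta}{\sqrt n\,h}\Big).$$

### 2.2 Asymptotic Confidence Bands

Let $a_n=\{2\log(|B|/h)\}^{1/2}$. We say that processes $Z_n$ *have the Gumbel limit with constant $C$* if, for every $z$,
$$P\Big\{a_n\Big(\sup_{x\in B}|Z_n(x)|-a_n\Big)-\log\frac{C^{1/2}}{2\pi}\le z\Big\}\to\exp(-2e^{-z}). \tag{2.4}$$
Since $a_n\asymp L^{1/2}$, this implies $\sup_B|Z_n|=O_P(L^{1/2})$. The property is unaffected by adding a term that is uniformly $o_P(L^{-1/2})$, or by multiplying by a factor that is uniformly $1+o_P(L^{-1})$.

**Lemma 2.3** *Let $k$ be a fixed weight and let $\varepsilon$ be a mark with $E(\varepsilon\mid X)=0$ and $E\varepsilon^4=O(1)$. Put $v_n=\mu_{\varepsilon^2}$ and*
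$$S_n(x)=(nh)^{-1/2}\sum_{i=1}^nk(U_i)\varepsilon_i.$$
*On a suitable probability space, $\sup_B|S_n-G_n|=O_P(L^{-1})$, where $G_n$ is a continuous centered Gaussian process with*
$$\operatorname{Cov}\{G_n(x),G_n(x')\}=\frac1h\int k\Big(\frac{t-x}h\Big)k\Big(\frac{t-x'}h\Big)v_n(t)\,dt.$$

**Lemma 2.4** *Suppose in addition that $k\not\equiv0$ and that $v_n\to v$ uniformly on $B_0$, with $v$ continuous and positive. Let $s_n^2(x)=\int k^2(u)v_n(x+hu)\,du$. Then $G_n/s_n$, and hence $S_n/s_n$, has the Gumbel limit with constant $\int(k')^2/\int k^2$.*

These four lemmas yield the main theorem.

**Theorem 2.1** *Assume (A1)–(A3). Almost surely, for all large $n$ and all $x\in B$, equation (2.1) has exactly one solution with $\sum_jh^j|\hat\theta_j(x)-\theta_j(x)|\le\delta/2$. For this solution and each $(r,j)$,*
$$Z_{rj}(x)=(nh^{2j+1})^{1/2}\,\{\hat\theta_{rj}(x)-\theta_{rj}(x)\}\,\hat V_{rj}(x)^{-1/2}$$
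*has the Gumbel limit with constant $C_j$. Consequently, for $0<\alpha<1$, the band*
$$j!\,\hat\theta_{rj}(x)\pm j!\,(nh^{2j+1})^{-1/2}\,\hat V_{rj}(x)^{1/2}\,c_{n\alpha},\qquad x\in B, \tag{2.5}$$
*contains the whole curve $\theta_r^{(j)}$ with probability tending to $1-\alpha$, where*
$$c_{n\alpha}=a_n+a_n^{-1}\Big[\log\frac{C_j^{1/2}}{2\pi}-\log\{-\tfrac12\log(1-\alpha)\}\Big].$$

### 2.3 Bootstrap Confidence Bands

Following CV, draw $n$ independent pairs $(X_i^*,Y_i^*)$ from a bivariate kernel density estimator with bandwidths $h$ and $g_n=h\hat\sigma_Y/\hat\sigma_X$, where $\hat\sigma$ denotes a sample standard deviation. Its first marginal is $\hat f_X(x)=(nh)^{-1}\sum_iK(U_i)$. Probability and expectation given the data are written $P^*$ and $E^*$.

Let $\Psi^*(x)$ and $\mathbf K_n^*(x)$ be the left side of (2.1) and the matrix $\mathbf K_n(x)$, computed from the resample with $\hat\theta$ unchanged. The one-step estimator is defined by
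$$h^j(\hat\theta^*_{rj}-\hat\theta_{rj})=-\{\mathbf B_n^{-1}(\Psi^*-E^*\Psi^*)\}_{rj}.$$
Define $\hat V^*_{rj}$ as $\hat V_{rj}$, with $\mathbf K_n^*$ in place of $\mathbf K_n$, and put
$$Z^{(1)*}_{rj}=(nh^{2j+1})^{1/2}\,\frac{\hat\theta^*_{rj}-\hat\theta_{rj}}{\hat V_{rj}^{1/2}},\qquad Z^{(2)*}_{rj}=(nh^{2j+1})^{1/2}\,\frac{\hat\theta^*_{rj}-\hat\theta_{rj}}{(\hat V^*_{rj})^{1/2}}.$$

**Theorem 2.2** *Assume (A1)–(A4). Almost surely, $Z^{(2)*}_{rj}$ has the Gumbel limit with constant $C_j$ under $P^*$. The band (2.5) keeps its limiting coverage when $c_{n\alpha}$ is replaced by the $(1-\alpha)$-quantile of $\sup_B|Z^{(2)*}_{rj}|$ under $P^*$. If (A5) also holds, both assertions are true for $Z^{(1)*}_{rj}$.*

## 3 Applications and Extensions

### 3.1 The Theorems of Claeskens and Van Keilegom

CV state their results for $d\le2$. We make explicit the conventions under which we read them.

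- Their conditions hold on a neighborhood of $B$, since (2.1) uses observations within $h$ of $B$.
- Their parameter neighborhoods contain balls of a common radius, and the limiting variances by which they divide are positive.
- Functions that they differentiate in $y$ are absolutely continuous, as their integrations by parts require.
- For $d=2$, the squared score in the second-moment part of their condition (R4) is the matrix $\psi\psi^t$.
- Their norming $(-2\log h)^{1/2}$ is that of an interval of length one.

**Corollary 3.1** *For $d\le2$, conditions (H), (R0) and (R1')–(R3') of CV imply (A1)–(A3), and adding (R4') gives (A4). Hence the asymptotic bands of their Theorem 3.1 and the limit in their Theorem 2.2 are valid under their conditions. So are the bootstrap limit and band based on $Z^{(2)*}$. Those based on $Z^{(1)*}$ are valid if the rate $o\{(\log n)^{-1/2}\}$ for second moments in (R4') is replaced by $o(1/\log n)$.*

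Theorem 2.1 itself allows any $d$ and requires no smoothness in $y$. It therefore also covers discrete and multivariate responses.

### 3.2 The Additional Bootstrap Condition

Condition (A5) cannot simply be dropped from Theorem 2.2, even under the conditions of CV.

**Proposition 3.1** *There is a one-parameter exponential family satisfying conditions (H) and (R0)–(R4) of CV, with $p=0$, for which, almost surely, $a_n(\sup_B|Z^{(1)*}|-a_n)\to\infty$ in $P^*$-probability. The coverage of the corresponding bootstrap band tends to one.*

## 4 Regularity conditions and proofs

**Conditions**

**(A1)** With $q=\max(p+1,2)$, we have $nh^{2q+1}\log n\to0$ and $nh^2\ge c(\log n)^6$ for some $c>0$.

**(A2)** The kernel $K$ is a weight and a symmetric probability density. On $B_0$, the curve $\theta$ is $C^q$ and the functions $f_X$, $I$, $\Sigma$ are Lipschitz. Moreover $f_X>0$, $I$ is invertible, and $I^{-1}\Sigma(I^{-1})^t$ has positive diagonal entries there.

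**(A3)** The function $\psi$ is $C^2$ in the parameter. For some $\rho>0$, the envelopes
$$M_l=\sup_{|\vartheta-\theta(X)|\le\rho}|\partial_\vartheta^l\psi(Y;\vartheta)|,\qquad l=0,1,2,$$
satisfy $\sup_{x\in B_0}E_x(M_0^4+M_1^2+M_2)<\infty$.

**(A4)** Let $m_n(x)=E_x^*\psi(Y^*;\theta(x))$ and $\Sigma_n(x)=E_x^*(\psi\psi^t)(Y^*;\theta(x))$. Almost surely, uniformly on $B_0$,
$$E_x^*(M_0^4+M_1^2+M_2)=O(1),\qquad m_n=o\{(h/\log n)^{1/2}\},\qquad \Sigma_n-\Sigma=o(1).$$

**(A5)** Almost surely, $\Sigma_n-\Sigma=o(1/\log n)$ uniformly on $B_0$.

Order symbols below are uniform in $x\in B$.

**Proof of Lemma 2.1.** Let $e_i$ be independent random signs. Comparison with an independent copy of the sample gives the symmetrization bound
$$ED_n(\xi)^2\le4E\sup_t\Big|\sum_ie_i\xi_i1(X_i\le t)\Big|^2.$$
Condition on the sample and sort it by $X_i$. The sums on the right are then partial sums of independent centered terms, so Doob's $L^2$ inequality gives $ED_n(\xi)^2\le16nE\xi^2$. As a supremum of absolute values of martingales, $D_m(\xi)$ is a submartingale in $m$. A second use of Doob's inequality gives (2.2).

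Inequality (2.3) follows from the identity
$$k(U_i)=-\int k'(u)\,1(X_i\le x+hu)\,du. \tag{4.1}$$
Finally, (2.2) gives $P\{\max_{m\le2^L}D_m(\xi)>2^{L/2}L\}=O(L^{-2})$, which is summable in $L$. By the Borel–Cantelli lemma, $D_n(\xi)=O(\sqrt n\,L)$ a.s., and the last assertion follows from (A1). □

**Proof of Lemma 2.2.** (i) We have $|\phi(Y_i;\vartheta_i)-\phi_i|\le\omega_i$, where $\omega=\min(2M_1,\delta M_2)$ for an entry of $\dot\psi$ and $\omega=2\min(M_0^2,\delta M_0M_1)$ for an entry of $\psi\psi^t$. In both cases $\mu_\omega=O(\delta)$, $E\omega^2=O(1)$, and $\omega$ depends on $n$ only through $L$. Apply Lemma 2.1 to $(k,\phi)$ and to $(|k|,\omega)$.

(ii) The term in braces equals $\dot\psi_i\Delta_x(U_i)$ plus a remainder of size at most $\eta\omega_i$, where now $\omega=\min(2M_1,\eta M_2)$. Since $\mu_\omega=O(\eta)$, the formula for $ER(x)$ follows. The coordinates of $k\Delta_x$ are weights of total variation $O(\eta)$. By Lemma 2.1, the linear part therefore deviates from its mean by $O_P\{\eta/(\sqrt n\,h)\}$. Applied to $(|k|,\omega)$, the same lemma bounds the remainder part by $\eta\,O_P\{\eta+1/(\sqrt n\,h)\}$. □

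**Proof of Lemma 2.3.** We use Skorokhod's embedding in the following form (Kallenberg, 2002, Chapter 14). For each centered law $\nu$ there is a random interval, with distribution depending measurably on $\nu$, such that the exit time $\tau$ of an independent Brownian motion $W$ satisfies
$$W(\tau)\sim\nu,\qquad E\tau=\int y^2\,d\nu,\qquad E\tau^2\le4\int y^4\,d\nu.$$

Give each $X_i$ its own Brownian motion $W_i$ and its own interval, chosen for the conditional law of $\varepsilon$ given $X=X_i$. The triples $(X_i,\tau_i,W_i(\tau_i))$ are i.i.d., and we may take $\varepsilon_i=W_i(\tau_i)$.

Join the stopped paths end to end in increasing order of $X_i$, and continue with an independent Brownian motion. Given the covariates and the intervals, the order is fixed. By the strong Markov property the joined path $W$ is thus a Brownian motion. By construction,
$$\sum_i\varepsilon_i1(X_i\le t)=W\Big(\sum_i\tau_i1(X_i\le t)\Big).$$
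Let $H(t)=\int_{-\infty}^tv_n$, which is bounded uniformly in $n$. By (2.2) for the mark $\tau$, the argument of $W$ is $nH(t)+O_P(\sqrt n)$ uniformly in $t$.

For fixed $A$, cover $[0,An]$ by $O(\sqrt n)$ intervals of length $A\sqrt n$. The reflection principle and a union bound show that the largest oscillation of $W$ over these intervals is $O_P(n^{1/4}L^{1/2})$. Hence
$$\sup_t\Big|\sum_i\varepsilon_i1(X_i\le t)-W(nH(t))\Big|=O_P(n^{1/4}L^{1/2}).$$
Now put
$$G_n(x)=-(nh)^{-1/2}\int k'(u)\,W(nH(x+hu))\,du=(nh)^{-1/2}\int k\Big(\frac{t-x}h\Big)\,dW(nH(t)).$$
This process has the stated covariance. By (4.1), $S_n-G_n=O_P\{(nh^2)^{-1/4}L^{1/2}\}=O_P(L^{-1})$. □

**Proof of Lemma 2.4.** Put $T=|B|/h$ and $G(t)=(G_n/s_n)(b_1+ht)$ for $0\le t\le T$. Let $C=\int(k')^2/\int k^2$, fix $z$, and set
$$w=a_n+a_n^{-1}\Big(z+\log\frac{C^{1/2}}{2\pi}\Big),\qquad\lambda=\frac{C^{1/2}}\pi e^{-w^2/2}.$$
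Then $T\lambda\to2e^{-z}$. We claim that, uniformly over intervals $Q\subset[0,T]$ with $1\le|Q|\le2w$,
$$P\big(\sup\nolimits_Q|G|>w\big)\sim|Q|\lambda. \tag{4.2}$$

To see that this suffices, cut $[0,T]$ into $m=\lfloor T/w\rfloor$ equal intervals and delete the last two units of each. By (4.2), the probability of an exceedance on a deleted piece is $O(m\lambda)=o(1)$. The restrictions of $G$ to the remaining pieces are independent, and each has exceedance probability $\{2e^{-z}+o(1)\}/m$. Thus $P(\sup|G|\le w)\to\exp(-2e^{-z})$. It remains to prove (4.2).

*Correlations.* Write $EG(s)G(t)=\cos\gamma_{st}$ with $\gamma_{st}\in[0,\pi]$. This is the angle between $k_s=k(\cdot-s)$ and $k_t$ in $L^2$ of the measure with density $v_n(b_1+h\,\cdot)$, so $\sin\gamma_{st}=\min_b\|k_s-bk_t\|/\|k_s\|$. For $|s-t|\ge2$ the angle is $\pi/2$. Otherwise the density is constant on the two supports, up to a uniform factor $1+o(1)$. With $\varrho(t)=\int kk_t/\int k^2$, it follows that, uniformly,
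$$\cos\gamma_{st}=\varrho(t-s)+o(1),\qquad\sin\gamma_{st}=\{1+o(1)\}\{1-\varrho(t-s)^2\}^{1/2}.$$
By dominated convergence, $1-\varrho(t)=\int(k_t-k)^2/(2\int k^2)\sim Ct^2/2$ as $t\to0$. Also $|\varrho(t)|<1$ for $t\ne0$, because $k$ has compact support. Hence, for some $c_0>0$ and all large $n$,
$$\sin\gamma_{st}\ge2c_0\min(|t-s|,1), \tag{4.3}$$
and, uniformly as $n\to\infty$ and $t-s\to0$,
$$\gamma_{st}\sim C^{1/2}|t-s|. \tag{4.4}$$

*Upper bound.* Represent $(G(s),G(t))$ as $(R\cos\Theta,R\cos(\Theta-\gamma_{st}))$, where $R,\Theta$ are the polar coordinates of a standard normal pair. The event $G(s)\le w<G(t)$ requires $R>w$ and, given $R$, confines $\Theta$ to a set of length at most $\gamma_{st}$. Its probability is therefore at most $\gamma_{st}e^{-w^2/2}/(2\pi)$. Sum over a partition of $Q$, refine the partition, and treat $-G$ in the same way. By (4.4) and continuity,
$$P\big(\sup\nolimits_Q|G|>w\big)\le2\bar\Phi(w)+\{1+o(1)\}|Q|\lambda.$$
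Here $\bar\Phi(w)\sim e^{-w^2/2}/(w\sqrt{2\pi})$ is the normal tail, which is $o(\lambda)$.

*Lower bound.* Fix $\kappa>0$ and let $\Gamma\subset Q$ be a grid of mesh $\kappa/w$ with at least $|Q|w/\kappa$ points. Fix $t\in\Gamma$. For every other grid point $s=t+i\kappa/w$, write $\gamma_i=\gamma_{st}$ and
$$G(s)=G(t)\cos\gamma_i+N_i\sin\gamma_i.$$
The $N_i$ are standard normal and jointly independent of $G(t)$. Let
$$F_t=\{-w\cot(\gamma_i/2)<N_i<w\tan(\gamma_i/2)\text{ for all }i\}.$$
If $G(t)>w$ and $F_t$ occurs, then $|G(s)|<G(t)$ at all other grid points. A strict maximum of $|G|$ has only one location and one sign, so
$$P\big(\sup\nolimits_Q|G|>w\big)\ge2\bar\Phi(w)\sum_{t\in\Gamma}P(F_t). \tag{4.5}$$

Both $\tan(\gamma/2)$ and $\cot(\gamma/2)$ are at least $\frac12\sin\gamma$. By (4.3), the probability that some constraint with $|i|>i_0$ fails is at most
$$4\sum_{i>i_0}\bar\Phi(c_0\kappa i)+O(w^2)\bar\Phi(c_0w),$$
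which is arbitrarily small when $i_0$ and $n$ are large. For $|i|,|i'|\le i_0$, relation (4.4) gives $w\tan(\gamma_i/2)\to C^{1/2}\kappa|i|/2$ and $w\cot(\gamma_i/2)\to\infty$. With $s'=t+i'\kappa/w$, it also gives
$$EN_iN_{i'}=\frac{\cos\gamma_{ss'}-\cos\gamma_i\cos\gamma_{i'}}{\sin\gamma_i\sin\gamma_{i'}}\to\frac{i^2+i'^2-(i-i')^2}{2|ii'|}=\operatorname{sgn}(ii').$$
So these $N_i$ converge jointly in law to $\operatorname{sgn}(i)N$, for a single standard normal $N$. All these limits are uniform in $t$ and $Q$, whence
$$\liminf_n\min_tP(F_t)\ge P(|N|<C^{1/2}\kappa/2).$$
By (4.5), the ratio of the two sides of (4.2) has lower limit at least $(2\pi/C)^{1/2}\kappa^{-1}P(|N|<C^{1/2}\kappa/2)$. This tends to one as $\kappa\to0$. □

**Proof of Theorem 2.1.** *The solution.* For $\beta=(\beta_0,\dots,\beta_p)$, with norm $\sum_j|\beta_j|$, define
$$\Psi_x(\beta)=\frac1{nh}\sum_iK(U_i)\,\psi\Big(Y_i;\theta(x,X_i)+\sum_j\beta_jU_i^j\Big)\otimes\mathbf U_i.$$
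Equation (2.1) reads $\Psi_x(\hat\beta)=0$, with $\hat\beta_j=h^j(\hat\theta_j-\theta_j)$. Put
$$\mathbf A(x)=\frac1{nh}\sum_iK(U_i)\,\psi_i\otimes\mathbf U_i,\qquad\mathbf J(x)=f_X(x)I(x)\otimes\mathbf N_p.$$
For $|U_i|\le1$ we have $\theta(x,X_i)-\theta(X_i)=O(h^{p+1})$. Lemma 2.1 for the marks $\psi$ and $M_1$ therefore gives, a.s.,
$$\mathbf A(x)=O(L^{-2}),\qquad\Psi_x(0)-\mathbf A(x)=O(h^{p+1}). \tag{4.6}$$
In particular $\Psi_x(0)=o(\delta)$.

By Lemma 2.2(i), the Jacobian of $\Psi_x$ is a.s. $-\mathbf J(x)+O(\delta)$ on the ball $|\beta|\le\delta/2$. For large $n$, the map $\beta\mapsto\beta+\mathbf J^{-1}\Psi_x(\beta)$ thus sends the ball into itself and has Lipschitz constant $O(\delta)$. Its unique fixed point satisfies
$$\hat\beta=\mathbf J^{-1}\Psi_x(0)+O(\delta|\Psi_x(0)|). \tag{4.7}$$

*The leading term.* Apply Lemma 2.2(ii) with $k(u)=K(u)u^j$, $\Delta_x(u)=\theta(x,x+hu)-\theta(x+hu)$ and $\eta=O(h^{p+1})$. The integral in that lemma is $O(h^q)$. For $p\ge1$ this is immediate. For $p=0$ it holds because $\Delta_x(u)=-hu\theta'(x)+O(h^2)$, the function $\mu_{\dot\psi}=-f_XI$ is Lipschitz, and $\int uK(u)\,du=0$. Hence
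$$\Psi_x(0)-\mathbf A(x)=O_P(h^q+n^{-1/2}).$$
Let $\mathbf c(x)$ be the $r$th row of $\{f_X(x)I(x)\}^{-1}$. Then
$$(\mathbf J^{-1}\mathbf A)_{rj}(x)=\frac1{nh}\sum_iK_{jp}(U_i)\,\mathbf c(x)\psi_i.$$
The weights $K_{jp}(u)\{\mathbf c(x)-\mathbf c(x+hu)\}$ have total variation $O(h)$. By Lemma 2.1, replacing $\mathbf c(x)$ by $\mathbf c(X_i)$ therefore costs $O_P(n^{-1/2})$. Since $\sqrt{nh}\,(h^q+n^{-1/2})=o(L^{-1/2})$ by (A1),
$$\sqrt{nh}\,\{\mathbf J^{-1}\Psi_x(0)\}_{rj}=S_n(x)+o_P(L^{-1/2}),$$
where $S_n$ is the sum of Lemma 2.3 with $k=K_{jp}$ and $\varepsilon_i=\mathbf c(X_i)\psi_i$.

Here $v_n=v=f_X\,\mathbf c\Sigma\mathbf c^t$ is positive and Lipschitz on $B_0$. By Lemma 2.4, $S_n/s_n$ has the Gumbel limit with constant $C_j$. This holds for every $(r,j)$, so $\sqrt{nh}\,\Psi_x(0)=O_P(L^{1/2})$. As $\delta L^{1/2}=L^{-1}$, equation (4.7) yields
$$\sqrt{nh}\,\hat\beta_{rj}=S_n(x)+o_P(L^{-1/2}). \tag{4.8}$$

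*The variance.* Lemma 2.2(i) gives $\mathbf B_n=-\mathbf J+O(\delta)$ a.s. Applying it also to $\mathbf K_n$, we obtain, a.s.,
$$\hat V_{rj}(x)=\int K_{jp}^2(u)\,\mathbf c(x)\,(f_X\Sigma)(x+hu)\,\mathbf c(x)^t\,du+O(\delta)=s_n^2(x)+O(\delta). \tag{4.9}$$
Since $\delta=o(L^{-1})$, equations (4.8) and (4.9) give $Z_{rj}=S_n/s_n+o_P(L^{-1/2})$. So $Z_{rj}$ has the Gumbel limit. The band (2.5) covers the curve exactly when $\sup_B|Z_{rj}|\le c_{n\alpha}$, and by (2.4) this has limiting probability $1-\alpha$. □

**Proof of Theorem 2.2.** We first sharpen (4.6) by the usual truncation argument, to
$$\mathbf A(x)=O\{(L/nh)^{1/2}\}\quad\text{a.s.} \tag{4.10}$$
The marks $\psi_i$ have a finite fourth moment, so a.s. $\max_{i\le n}|\psi_i|\le n^{1/4}$ for all large $n$. We may therefore replace $\psi_i$ by $\psi_i1(|\psi_i|\le n^{1/4})$. The resulting $\mathbf A$ has mean $O(n^{-3/4})$ and Lipschitz constant $O(n^{1/4}h^{-2})=O(n^{5/4})$.

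Each coordinate of $nh\mathbf A(x)$ is now a sum of independent terms of size $O(n^{1/4})=O\{(nh/L)^{1/2}\}$, with total variance $O(nh)$. By Bernstein's inequality, it deviates from its mean by more than a large multiple of $(nhL)^{1/2}$ with probability $O(n^{-4})$. A union bound over a grid of mesh $n^{-2}$ and the Borel–Cantelli lemma give (4.10).

Lemma 2.1 with $\xi=1$ gives $\hat f_X=f_X+O(L^{-2})$ a.s. on $B_0$, after shrinking $B_0$ slightly. Fix a data sequence for which this, (A4), and all the almost sure bounds above hold. We apply the lemmas under $P^*$, where $\hat\theta$ is nonrandom.

Take $\Delta_x(u)=\hat\theta(x,x+hu)-\theta(x+hu)$ in Lemma 2.2(ii). By (4.6), (4.7) and (4.10), we may take $\eta=O\{(L/nh)^{1/2}+h^{p+1}\}$. Then
$$\sqrt{nh}\Big(\eta^2+\frac\eta{\sqrt n\,h}\Big)=O\Big(\frac L{\sqrt{nh}}+\sqrt{nh}\,h^q+\frac{L^{1/2}}{\sqrt n\,h}+h^{1/2}\Big)=o(L^{-1/2}).$$
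Writing $\psi_i^*=\psi(Y_i^*;\theta(X_i^*))$, we conclude that
$$\sqrt{nh}\,\{\mathbf J^{-1}(\Psi^*-E^*\Psi^*)\}_{rj}=(nh)^{-1/2}\sum_i(1-E^*)\{K_{jp}(U_i^*)\,\mathbf c(x)\psi_i^*\}+o_{P^*}(L^{-1/2}).$$
In this centered sum, replace $\mathbf c(x)$ by $\mathbf c(X_i^*)$, and then $\psi_i^*$ by $\psi_i^*-m_n(X_i^*)$. By Lemma 2.1 the two errors are $O_{P^*}(h^{1/2})$ and $O_{P^*}(h^{-1/2}\sup|m_n|)$. Both are $o_{P^*}(L^{-1/2})$.

What remains is the sum $S_n^*$ of Lemma 2.3, with
$$\varepsilon_i^*=\mathbf c(X_i^*)\{\psi_i^*-m_n(X_i^*)\},\qquad v_n=\hat f_X\,\mathbf c(\Sigma_n-m_nm_n^t)\mathbf c^t.$$
Let $s_n^*$ be its standard deviation. By (A4), $E^*(\varepsilon^*)^4=O(1)$ and $v_n\to v$ uniformly, so $S_n^*/s_n^*$ has the Gumbel limit with constant $C_j$. Since $-\mathbf B_n^{-1}=\mathbf J^{-1}+O(\delta)$, it follows as in (4.8) that
$$(nh^{2j+1})^{1/2}(\hat\theta^*_{rj}-\hat\theta_{rj})=S_n^*+o_{P^*}(L^{-1/2}). \tag{4.11}$$

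Lemma 2.2(i) gives the first equality in (4.9) for $\hat V^*_{rj}$, with $\hat f_X\Sigma_n$ in place of $f_X\Sigma$ and error $O_{P^*}(\delta)$. As $h+|m_n|^2=O(\delta)$, we get $\hat V^*_{rj}=s_n^{*2}+O_{P^*}(\delta)$. This proves the limit for $Z^{(2)*}_{rj}$. Under (A5), $v_n=v+o(L^{-1})$, so (4.9) gives $\hat V_{rj}=s_n^{*2}+o(L^{-1})$. This proves the limit for $Z^{(1)*}_{rj}$.

The limiting distribution function in (2.4) is continuous and strictly increasing. In either case the bootstrap quantile is therefore $c_{n\alpha}+o(a_n^{-1})$ a.s., and the coverage statement follows from Theorem 2.1. □

**Proof of Corollary 3.1.** Condition (H2) of CV states that $nh^{1+b}\ge c(\log n)^{5+b}$ for some $b\ge1$, which gives the lower bound in (A1). Their (H1b) requires $nh^{4[(p-j)/2]+2j+5}\log n\to0$ for $j=0,\dots,p$. Taking $j=\max(p-1,0)$ gives the other half of (A1). Conditions (R0) and (R1') give (A2) and the smoothness of $\psi$, and (R2') bounds $E_x(M_1^2+M_2)$. Only $E_xM_0^4$ needs an argument.

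Let $F_x$ be the distribution function of $Y$ given $X=x$. Let $g(y)$ be $\psi_r^2(y;\vartheta)$ or one of its first derivatives in $\vartheta$. Condition (R3') bounds $\int\{F_x(1-F_x)\}^a|g'|\,dy$, uniformly in $x$ and $|\vartheta-\theta(x)|\le\rho$, for some $a<1/2$. Increasing $a$ if necessary, we may assume $a>0$. Now
$$g(Y)-E_xg(Y)=\int g'(y)\{F_x(y)-1(Y\le y)\}\,dy,$$
and the term in braces has conditional $L^{1/a}$ norm at most $\{F_x(1-F_x)\}^a$. The mean $E_xg(Y)$ is bounded by (R2'). Minkowski's inequality therefore bounds $E_x|g(Y)|^{1/a}$ uniformly.

Morrey's inequality (Evans, 2010, Section 5.6) states that $\sup_D|\chi|^s\le C\int_D(|\chi|^s+|\nabla\chi|^s)$ for $C^1$ functions $\chi$ on a closed ball $D\subset\mathbb R^d$, provided $s>d$. The constant depends only on $s$, $d$ and the radius. Apply it to $\chi=\psi_r^2(Y;\cdot)$ with $s=1/a>2\ge d$, and take expectations. This bounds $E_xM_0^{2/a}$, and hence $E_xM_0^4$.

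Condition (R4') supplies the requirements on $m_n$ and $\Sigma_n$ in (A4). It also bounds the bootstrap second moments of $M_1$, $M_2$ and $\psi(Y^*;\vartheta)$, and the above integrals for the bootstrap law. The same argument then bounds $E_x^*M_0^4$.

It remains to match the estimators. The solutions selected by CV satisfy $h^j(\hat\theta_j-\theta_j)=O\{(L/nh)^{1/2}+h\}=o(\delta)$, so they eventually coincide with ours. CV omit the transpose in the sandwich formula. Their $I$ is positive definite, so $\mathbf J$ is symmetric and the omission changes the variance estimators only by terms of order $\delta$. □

**Proof of Proposition 3.1.** Let $\zeta$ be an odd increasing bijection from $\mathbb R$ onto $(-1,1)$, smooth with positive derivative away from zero, such that
$$\zeta(y)=\{\log(1/y)\}^{-1/4}\ \text{ for small }y>0,\qquad\zeta(y)=1-e^{-y}\ \text{ for large }y.$$
It is absolutely continuous, and $y\zeta'(y)$ is bounded. Consider the family
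$$f(y;\vartheta)=\tfrac12\zeta'(y)\exp\{\vartheta\zeta(y)-b(\vartheta)\},\qquad b(\vartheta)=\log(\sinh\vartheta/\vartheta),$$
whose score is $\psi=\zeta(y)-b'(\vartheta)$. Take $\theta\equiv0$, $X$ uniform on $[-1,2]$, $B=[0,1]$, $p=0$, $h=n^{-1/4}$ and the Epanechnikov kernel. Resample with the product kernel.

Then $\zeta(Y)$ is uniform on $(-1,1)$ and independent of $X$, and $\Sigma=1/3$. Because $\zeta$ is bounded and $\zeta'$ is integrable, all conditions of CV are immediate except the two rate conditions in (R4). These will follow from
$$E_x^*\zeta(Y^*)=O(n^{-1/4}L),\qquad E_x^*\zeta^2(Y^*)-\tfrac13\sim\tfrac23\big(\tfrac14\log n\big)^{-3/4}, \tag{4.12}$$
which we prove a.s., uniformly on a neighborhood of $B$.

Let $V$ have density $K$, independently of $Y$, and put $e_l(g)=E\zeta^l(Y+gV)$ for $l=1,2$. The functions $\zeta_{l,g}(y)=E\zeta^l(y+gV)$ are bounded by one and have total variation at most two, for every $g$. The bivariate empirical distribution function has uniform error $O\{(L/n)^{1/2}\}$ a.s. (Kiefer, 1961). Integration by parts in both variables therefore gives
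$$E_x^*\zeta^l(Y^*)=\frac{\sum_iK(U_i)\zeta_{l,g_n}(Y_i)}{\sum_iK(U_i)}=e_l(g_n)+O(n^{-1/4}L).$$

By symmetry, $e_1=0$. To evaluate $e_2$, let $g\to0$ and $\Lambda=\log(1/g)$. On $|Y|>g\Lambda$, we have $\zeta^2(Y+gV)-\zeta^2(Y)=O(1/\Lambda)$. The event $|Y|\le g\Lambda$ has probability $\zeta(g\Lambda)\sim\Lambda^{-1/4}$. On this event $|Y+gV|\le g(\Lambda+1)$, and $|Y+gV|\ge g/\Lambda$ with conditional probability $1-O(1/\Lambda)$. It therefore contributes $\{1+o(1)\}\Lambda^{-3/4}$ to $e_2(g)$, against $\zeta(g\Lambda)^3/3$ to $E\zeta^2(Y)$. Hence $e_2(g)-\frac13\sim\frac23\Lambda^{-3/4}$. Since $g_n/h$ converges a.s. to a positive constant, (4.12) follows.

The errors in (4.12) are $o\{(h/L)^{1/2}\}$ and $o(L^{-1/2})$ respectively, and $b'(\vartheta)=O(h)$ for $|\vartheta|\le h$. So (R4) holds. On the other hand, (4.9) and (4.12) give $s_n^*/\hat V^{1/2}\ge1+c_1L^{-3/4}$ on $B$ for large $n$, with $c_1>0$. By (4.11) and the Gumbel limit of $S_n^*/s_n^*$,
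$$a_n\big(\sup\nolimits_B|Z^{(1)*}|-a_n\big)\ge c_1a_n^2L^{-3/4}+O_{P^*}(1)\to\infty.$$
The bootstrap quantile thus diverges on the scale of (2.4). By Theorem 2.1, the coverage tends to one. □

## References

Albin, J.M.P. and Choi, H. (2010). A new proof of an old result by Pickands. *Electron. Commun. Probab.*, **15**, 339–345.

Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.*, **2**, 1034–1039.

Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

Cattaneo, M.D., Masini, R.P. and Underwood, W.G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, **42**, 1564–1597.

Claeskens, G. and Van Keilegom, I. (2003). Bootstrap confidence bands for regression curves and their derivatives. *Ann. Statist.*, **31**, 1852–1884. Cited from Discussion Paper 0211, Institut de Statistique, Université catholique de Louvain.

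Dieker, A.B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli*, **20**, 1600–1619.

Evans, L.C. (2010). *Partial Differential Equations.* Second Edition, American Mathematical Society, Providence.

Härdle, W. (1989). Asymptotic maximal deviation of M-smoothers. *J. Multiv. Anal.*, **29**, 163–179.

Johnston, G.J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multiv. Anal.*, **12**, 402–414.

Kallenberg, O. (2002). *Foundations of Modern Probability.* Second Edition, Springer, New York.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, **11**, 649–660.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Leadbetter, M.R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

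Nadaraya, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.*, **10**, 186–190.

Neumann, M.H. and Kreiss, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.*, **26**, 1570–1613.

Rice, S.O. (1945). Mathematical analysis of random noise. *Bell System Tech. J.*, **24**, 46–156.

Tusnády, G. (1977). A remark on the approximation of the sample df in the multidimensional case. *Period. Math. Hungar.*, **8**, 53–55.

Zhao, P.-L. (1994). Asymptotics of kernel estimators based on local maximum likelihood. *J. Nonparametr. Statist.*, **4**, 79–90.
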